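\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RD}{R_{\mathcal D}}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Stability and Generalization Bound\\ of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training minimizes a nonsmooth loss, which puts it outside the classical stability analysis of stochastic gradient descent (SGD). \citet{xiao2022} proved that if the loss is convex, $L$-Lipschitz and $\eta$-approximately $\beta$-gradient Lipschitz, then SGD on $n$ samples with step sizes $\alpha_t\le1/\beta$ has generalization gap at most $L(\eta+2L/n)\sum_t\alpha_t$. Their proof passes through an approximate descent lemma, an approximate co-coercivity inequality, and a case analysis of the update rule. We replace all three by one step: we add the subgradient inequality along the four sides of a parallelogram and complete a square. The proof is self-contained, gives the same constants for the same step sizes, and does not need differentiability. We also recover the resulting bounds for adversarial training and for the excess risk.
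\end{abstract}

\section{Introduction}

Adversarial training \citep{madry2017} fits a model to worst-case perturbations of its training data. When it runs for a long time, the robust test error often rises while the robust training error keeps falling. This is known as robust overfitting \citep{rice2020}. Explaining it calls for generalization bounds that depend on both the training time and the perturbation radius $\epsilon$.

Uniform stability \citep{bousquet2002} is a natural source of such bounds. One runs the algorithm on two datasets that differ in one example and tracks the distance between the runs. For a smooth convex loss, a gradient step on a shared example never increases this distance, and \citet{hardt2016} deduced the generalization bound $(2L^2/n)\sum_t\alpha_t$. An adversarial loss is a maximum of smooth functions, so its gradient may jump and this argument breaks down.

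\citet{xiao2022} worked with losses whose gradient is $\beta$-Lipschitz up to an additive error $\eta$. For adversarial losses, $\eta$ is proportional to $\epsilon$. Their main theorem (their Theorem 5.1) states that, in the convex case with $\alpha_t\le1/\beta$,
\begin{equation}\label{eq:intro}
\Egen\le L\Big(\eta+\frac{2L}{n}\Big)\sum_{t=1}^T\alpha_t .
\end{equation}
Adding a standard optimization bound gives their excess risk estimate (their Eq.~(1.1)). Nearly all the work in their proof goes into showing that a step of size $\alpha$ on a shared example separates the two runs by at most $\alpha\eta$ more. This takes three successive results, proved in their Appendices A.3 and A.4.

We prove this fact directly, and the argument fits in one display. Let $d$ be the difference of the two iterates, $w$ the difference of their gradients multiplied by $\alpha$, and $c=\alpha\eta$. For any vector $u$, four subgradient inequalities add up to
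\begin{equation}\label{eq:idea}
\underbrace{\|d-w\|^2}_{\text{after the step}}\ \le\ \|d\|^2+2c\,\|2u\|+\|w-2u\|^2 .
\end{equation}
Approximate smoothness gives $\|w\|\le\|d\|+c$, so we can choose $u$ with $\|2u\|\le\|d\|$ and $\|w-2u\|\le c$. The right-hand side is then at most $(\|d\|+c)^2$. This paper contains the following.

\begin{itemize}
\item Main result: a proof of Eq.~\eqref{eq:intro} at full strength. It uses no descent lemma, no auxiliary minimization problem, and no case analysis on the size of the gradients.
\item Consequences: the bound for adversarial training with an arbitrary attack, and the excess risk bound for both sampling schemes of \citet{xiao2022}.
\item A by-product: for $\alpha\le1/(2\beta)$, another choice of $u$ replaces $\eta\alpha T$ by $\eta\alpha\sqrt{2T}$.
\end{itemize}

Sec.~\ref{sec:rel} reviews earlier work and Sec.~\ref{sec:pre} fixes notation. Sec.~\ref{sec:at} states the one lemma we need, and Secs.~\ref{sec:gen} and \ref{sec:excess} state the bounds. All proofs are in Appendix~\ref{app}. The complete proof of Eq.~\eqref{eq:intro} is Appendices~\ref{app:lemma} and \ref{app:main}, and it relies on no cited result.

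\section{Related Work}\label{sec:rel}

\paragraph{Adversarial Generalization.} \citet{farnia2021} bounded the stability of minimax training when the inner problem is strongly concave, and \citet{xing2021} treated the adversarial loss as a general nonsmooth function. Following \citet{xiao2022}, \citet{wang2024} obtained data-dependent bounds under approximate smoothness, quoting the original lemma on the update rule. \citet{xiao2024} removed the $\epsilon$-dependent term by changing the algorithm. The original proof of Eq.~\eqref{eq:intro} is the simplest earlier one that we know.

\paragraph{Uniform Stability.} The passage from stability to generalization is due to \citet{bousquet2002}, and the coupling of two SGD runs is due to \citet{hardt2016}. We use both as they are and reprove them for completeness. \citet{bassily2020} and \citet{lei2020} obtained $\sqrt T$ rates for nonsmooth losses by tracking squared distances. Proposition~\ref{prop:sqrt} borrows that idea.

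\paragraph{Non-expansive Gradient Steps.} For $\eta=0$, non-expansiveness is usually derived from the co-coercivity theorem of \citet{baillon1977}, who obtained it from results on $n$-cyclically monotone operators. Adding subgradient inequalities around a closed path is the cyclic monotonicity of \citet{rockafellar1966}. \citet{bauschke2010} gave a short proof of the Baillon--Haddad theorem through conjugates and Moreau envelopes. The closest argument to ours is that of \citet[Lemmas 2.1 and 3.4]{wachsmuth2022}. For exactly smooth functions, they add four inequalities on the same kind of parallelogram, using quadratic Taylor bounds as input. Our proof differs in two ways. It uses the subgradient inequality on all four sides, so no Taylor bound has to be proved first. It also chooses the side $u$ by splitting $w$ as above, which produces the exact error $\alpha\eta$.

\section{Preliminaries of Stability}\label{sec:pre}

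Let $h(\theta,z)$ be the loss of a parameter $\theta\in\mathbb R^m$ on an example $z\in\mathcal Z$, and let $\|\cdot\|$ be the Euclidean norm. The dataset $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\mathcal D$. Write
\[
\RD(\theta)=\E_{z\sim\mathcal D}\,h(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{j=1}^n h(\theta,z_j).
\]
As usual, all maps are assumed measurable and the risks finite.

\paragraph{Risk Decomposition.} For the output $\hat\theta=A(S)$ of a randomized algorithm and a reference point $\theta^\circ$, the generalization and optimization gaps are
\[
\Egen=\E[\RD(\hat\theta)-R_S(\hat\theta)],\qquad \Eopt=\E[R_S(\hat\theta)-R_S(\theta^\circ)].
\]
The reference point is used only for the excess risk. It is either a minimizer $\theta^*$ of $\RD$ or a minimizer $\bar\theta=\bar\theta(S)$ of $R_S$. In both cases $\E R_S(\theta^\circ)\le\E R_S(\theta^*)=\RD(\theta^*)$, so
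\begin{equation}\label{eq:decomp}
\E\RD(\hat\theta)-\RD(\theta^*)\ \le\ \E[\RD(\hat\theta)-R_S(\theta^\circ)]\ =\ \Egen+\Eopt .
\end{equation}

\begin{definition}
We call $A$ \emph{$\varepsilon$-uniformly stable} if $\E_A[h(A(S),z)-h(A(S'),z)]\le\varepsilon$ for every $z$, whenever $S$ and $S'$ agree outside one position.
\end{definition}

\section{Stability of Adversarial Training}\label{sec:at}

\paragraph{Adversarial Surrogate Loss.} From a standard loss $g$, adversarial training builds the loss
\begin{equation}\label{eq:adv}
h(\theta,z)=\max_{\|z'-z\|_p\le\epsilon}g(\theta,z'),\qquad p\ge1 .
\end{equation}

\begin{assumption}\label{ass}
Each $g(\cdot,z)$ is convex and $L$-Lipschitz and has an $L_\theta$-Lipschitz gradient. Moreover, $\|\nabla_\theta g(\theta,z)-\nabla_\theta g(\theta,z')\|\le L_z\|z-z'\|_p$ for all $\theta,z,z'$.
\end{assumption}

Such a loss $h$ satisfies the definition below with $\beta=L_\theta$ and $\eta=2L_z\epsilon$ \citep{liu2020,xiao2022}. This motivates the definition, but our proofs do not use it.

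\subsection{Approximate Smoothness and the Update Rule}

We drop $z$ from the notation when it is fixed. For a convex $h$, the symbol $\nabla h(\theta)$ denotes the gradient, or a fixed choice of subgradient where $h$ is not differentiable. Thus
\begin{equation}\label{eq:subgrad}
h(b)-h(a)\ge\ip{\nabla h(a)}{b-a}\qquad\text{for all }a,b\in\mathbb R^m .
\end{equation}
If $h$ is $L$-Lipschitz, then taking $b=a+\nabla h(a)$ shows that $\|\nabla h(a)\|\le L$.

\begin{definition}[\citealp{xiao2022}]\label{def:approx}
For $\beta>0$ and $\eta\ge0$, the function $h$ is \emph{$\eta$-approximately $\beta$-gradient Lipschitz} if $\|\nabla h(a)-\nabla h(b)\|\le\beta\|a-b\|+\eta$ for all $a,b$.
\end{definition}

\paragraph{Algorithms.} Given a fixed starting point $\theta^0$ and fixed step sizes $\alpha_t\ge0$, SGD computes
\begin{equation}\label{eq:sgd}
\theta^t=\theta^{t-1}-\alpha_t\nabla h(\theta^{t-1},z_{i_t}),\qquad t=1,\dots,T.
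\end{equation}
The indices are chosen independently of the data. Under \emph{sampling with replacement} they are independent and uniform. Under a \emph{fixed permutation} they cycle through one uniformly random ordering of $\{1,\dots,n\}$. All results below cover both schemes. In each, $\Pr(i_t=j)=1/n$ for all $t$ and $j$.

\begin{lemma}[Approximate non-expansiveness]\label{lem}
Let $h$ be convex and $\eta$-approximately $\beta$-gradient Lipschitz, and let $0\le\alpha\le1/\beta$. Then for all $x,y\in\mathbb R^m$,
\[
\big\|(x-\alpha\nabla h(x))-(y-\alpha\nabla h(y))\big\|\le\|x-y\|+\alpha\eta .
\]
\end{lemma}

The statement is Lemma 4.3.2 of \citet{xiao2022}. Our contribution is its proof, given in Appendix~\ref{app:lemma}, which applies Eq.~\eqref{eq:subgrad} along the closed path $x\to y+u\to y\to x-u\to x$.

\section{Stability Generalization Bounds}\label{sec:gen}

\subsection{Convex Optimization}

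Summing Lemma~\ref{lem} over the iterations gives the main theorem.

\begin{theorem}[Theorem 5.1 of \citealp{xiao2022}]\label{thm:main}
For every $z$, let $h(\cdot,z)$ be convex, $L$-Lipschitz and $\eta$-approximately $\beta$-gradient Lipschitz. If $\alpha_t\le1/\beta$ for all $t$, then SGD with output $\theta^T$ is $\varepsilon$-uniformly stable and
\begin{equation}\label{eq:main}
|\Egen|\le\varepsilon,\qquad\text{where}\quad\varepsilon=L\Big(\eta+\frac{2L}{n}\Big)\sum_{t=1}^T\alpha_t .
\end{equation}
\end{theorem}

In practice the maximum in Eq.~\eqref{eq:adv} is found only approximately. By an \emph{attack} we mean any map $\tilde z(\theta,z)$ with $\|\tilde z(\theta,z)-z\|_p\le\epsilon$. Adversarial training with this attack is Eq.~\eqref{eq:sgd} with $\nabla h(\theta,z)$ replaced by $(\nabla_\theta g)(\theta,\tilde z(\theta,z))$.

\begin{corollary}[Arbitrary attacks]\label{cor}
Let Assumption~\ref{ass} hold and let $\alpha_t\le1/L_\theta$. For every attack, adversarial training satisfies the conclusions of Theorem~\ref{thm:main} for the loss in Eq.~\eqref{eq:adv}, with
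\[
\varepsilon=\Big(2LL_z\epsilon+\frac{2L^2}{n}\Big)\sum_{t=1}^T\alpha_t .
\]
\end{corollary}

\noindent\textbf{Remark:} This implies Corollary 5.1 of \citet{xiao2022}, which has $\epsilon+\Delta\epsilon$ in place of $\epsilon$ for an attack with error $\Delta\epsilon$.

\subsection{Further Discussion on the Proof}

\begin{table}[htbp]
\centering
\caption{Steps used to prove Lemma~\ref{lem}. From there on, both proofs of Theorem~\ref{thm:main} follow \citet{hardt2016}.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
 & \citet{xiao2022} & This paper\\
\hline
Preliminary lemmas & descent, co-coercivity & none\\
Integration along a segment & yes & no\\
Minimization of an upper model & yes & no\\
Linearly tilted copies of $h$ & two & none\\
Case splits comparing a norm with $\eta$ & two & none\\
\hline
\end{tabular}
\end{table}

\paragraph{Comparison with the Original Proof.} Table~\ref{tab} lists what has been removed. The original route first establishes
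\[
\ip{\nabla h(x)-\nabla h(y)}{x-y}\ge\frac1\beta\max\{0,\|\nabla h(x)-\nabla h(y)\|-\eta\}^2
\]
and then converts this into a distance bound. Two observations let us skip it. First, integration only serves to gain a factor $1/2$ in a quadratic term, and that factor is not needed when $\alpha\le1/\beta$. Second, the case splits come from optimizing over a free vector. Our vector $u$ is chosen to complete a square instead, so no cases arise.

\paragraph{Comparison with the Lower Bound.} Theorem 5.2 of \citet{xiao2022} states a lower bound $\Omega(\eta\alpha\sqrt T+L\alpha T/n)$ on the distance between two runs. For slightly smaller steps, our four inequalities give an upper bound of that order. This is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sqrt}
In Theorem~\ref{thm:main}, suppose that $\alpha_t\le1/(2\beta)$ for all $t$. If $S$ and $S'$ agree outside one position and both runs use the same indices, then
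\[
\E\|\theta^T(S)-\theta^T(S')\|\le\eta\Big(2\sum_{t=1}^T\alpha_t^2\Big)^{1/2}+\frac{2L}{n}\sum_{t=1}^T\alpha_t .
\]
\end{proposition}

\section{Excess Risk Minimization}\label{sec:excess}

\citet{xiao2022} obtain their Eq.~(1.1) by adding Theorem~\ref{thm:main} to an optimization bound of \citet{nemirovski2009}, which they state for some iterate $\theta^k$ with $k\le T$. We prove their estimate in the same form, with an extra factor $1/2$.

\begin{theorem}\label{thm:excess}
In Theorem~\ref{thm:main}, let $T\ge1$ and $\alpha_t=\alpha\in(0,1/\beta]$. Let $\theta^\circ$ be $\theta^*$ or $\bar\theta$, and suppose $D^2=\E\|\theta^0-\theta^\circ\|^2$ is finite. Then there is $k<T$ such that $\hat\theta=\theta^k$ satisfies
\begin{equation}\label{eq:excess}
\E\RD(\hat\theta)-\RD(\theta^*)\le\Egen+\Eopt\le\frac12\Big(L\eta T\alpha+\frac{2L^2T\alpha}{n}+\frac{D^2}{T\alpha}+L^2\alpha\Big).
\end{equation}
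The same holds for the average $\hat\theta=\frac1T\sum_{t=0}^{T-1}\theta^t$.
\end{theorem}

The proof combines stability with the standard regret bound for gradient descent, in the spirit of the multi-pass analysis of \citet{koren2022}.

\medskip
\noindent\textbf{Remark:} \citet{xiao2022} define $\Eopt$ with $\bar\theta$ but write $D=\|\theta^0-\theta^*\|$. The same reference point is needed in both places. Otherwise, taking $\theta^0=\theta^*$ and $\alpha\to0$ would force $\E\min R_S=\min\RD$, which fails in general. Theorem~\ref{thm:excess} covers both consistent readings, and $\theta^\circ=\theta^*$ gives their excess risk bound with their $D$.

\section{Conclusion}

\paragraph{Limitations.} Our argument covers $\alpha\le1/\beta$, the whole range of the original theorem. When $\eta=0$, it does not reach the larger range $\alpha\le2/\beta$ of \citet{hardt2016}. We do not revisit the lower bound of \citet{xiao2022} or their non-convex, strongly convex and weight-averaging variants.

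\medskip
The stability bound for convex adversarial training follows from four subgradient inequalities and a sum over the iterations. No separate theory of approximately smooth functions is required.

\appendix
\section{Proofs of the Results}\label{app}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

Put $f=\alpha h$, $F=\alpha\nabla h$ and $c=\alpha\eta$. Since $\alpha\beta\le1$,
\begin{equation}\label{eq:F}
\|F(a)-F(b)\|\le\|a-b\|+c\qquad\text{for all }a,b .
\end{equation}
Let $d=x-y$ and $w=F(x)-F(y)$. We must show that $\|d-w\|\le\|d\|+c$.

For any vector $u$, the subgradient inequality \eqref{eq:subgrad} gives
\begin{align*}
f(y+u)-f(x)&\ge\ip{F(x)}{u-d},\\
f(y)-f(y+u)&\ge-\ip{F(y+u)}{u}\ \ge\ -\ip{F(y)}{u}-(\|u\|+c)\|u\|,\\
f(x-u)-f(y)&\ge-\ip{F(y)}{u-d},\\
f(x)-f(x-u)&\ge\ip{F(x-u)}{u}\ \ge\ \ip{F(x)}{u}-(\|u\|+c)\|u\|,
\end{align*}
where the second and fourth lines also use Eq.~\eqref{eq:F} and Cauchy--Schwarz. The left-hand sides sum to zero, so
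\begin{equation}\label{eq:cycle}
\ip{w}{2u-d}\le2\|u\|^2+2c\|u\| .
\end{equation}
By Eq.~\eqref{eq:F}, the segment from $0$ to $w$ has length at most $\|d\|+c$. We may therefore choose $2u$ on it with $\|2u\|\le\|d\|$ and $\|w-2u\|\le c$. Expanding the squares and using Eq.~\eqref{eq:cycle},
\begin{align}
\|d-w\|^2&=\|d\|^2+2\ip{w}{2u-d}-4\|u\|^2+\|w-2u\|^2\label{eq:id}\\
&\le\|d\|^2+2c\|2u\|+\|w-2u\|^2\ \le\ (\|d\|+c)^2 .\notag
\end{align}
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix the index sequence. Let $S$ and $S'$ agree outside position $j$, and put $\delta_t=\|\theta^t(S)-\theta^t(S')\|$, so that $\delta_0=0$. If $i_t\ne j$, both runs use the same example, and Lemma~\ref{lem} gives $\delta_t\le\delta_{t-1}+\alpha_t\eta$. If $i_t=j$, each run moves by at most $\alpha_tL$, so $\delta_t\le\delta_{t-1}+2\alpha_tL$. Hence, for all $z$ and $t$,
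\begin{equation}\label{eq:path}
\big|h(\theta^t(S),z)-h(\theta^t(S'),z)\big|\le L\delta_t\le L\sum_{s=1}^t\alpha_s\big(\eta+2L\,\mathbf 1\{i_s=j\}\big)=:\varepsilon_{t,j}.
\end{equation}
Now let $S$ be random, and obtain $S'$ by redrawing its $j$-th example independently. Then $\theta^t(S')$ has the same law as $\theta^t(S)$ and is independent of the original $z_j$. Thus $\E h(\theta^t(S'),z_j)=\E\RD(\theta^t(S))$, and Eq.~\eqref{eq:path} with $z=z_j$ gives
\begin{equation}\label{eq:swap}
\big|\E_S[\RD(\theta^t(S))-h(\theta^t(S),z_j)]\big|\le\varepsilon_{t,j}.
\end{equation}
Finally, take $t=T$ and average over the index sequence. Since $\Pr(i_s=j)=1/n$, we have $\E\,\varepsilon_{T,j}=\varepsilon$. So Eq.~\eqref{eq:path} gives uniform stability, and Eq.~\eqref{eq:swap}, averaged over $j$, gives $|\Egen|\le\varepsilon$.\qed

\subsection{Proof of Corollary \ref{cor}}

Fix $z$, $x$, $y$ and $0\le\alpha\le1/L_\theta$. Let $z_x=\tilde z(x,z)$ and $z_y=\tilde z(y,z)$, so that $\|z_x-z_y\|_p\le2\epsilon$. Apply Lemma~\ref{lem} with $\eta=0$ to $g(\cdot,z_x)$. With the triangle inequality, this gives
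\begin{align*}
\big\|(x-\alpha\nabla_\theta g(x,z_x))-(y-\alpha\nabla_\theta g(y,z_y))\big\|
&\le\|x-y\|+\alpha\|\nabla_\theta g(y,z_x)-\nabla_\theta g(y,z_y)\|\\
&\le\|x-y\|+2\alpha L_z\epsilon .
\end{align*}
Each update has length at most $\alpha L$, and $h(\cdot,z)$ is $L$-Lipschitz because it is a maximum of $L$-Lipschitz functions. Appendix~\ref{app:main} uses only these three facts about the loss and the update, so it applies with $\eta=2L_z\epsilon$.\qed

\subsection{Proof of Proposition \ref{prop:sqrt}}

When $\alpha\beta\le1/2$, Eq.~\eqref{eq:F} holds with $\frac12\|a-b\|$ in place of $\|a-b\|$. Eq.~\eqref{eq:cycle} then improves to $\ip{w}{2u-d}\le\|u\|^2+2c\|u\|$ for every $u$. Taking $2u=w$ in the identity \eqref{eq:id} gives
\begin{equation}\label{eq:sq}
\|d-w\|^2\le\|d\|^2+4c\|u\|-2\|u\|^2\le\|d\|^2+2c^2 .
\end{equation}
In the notation of Appendix~\ref{app:main}, put
\[
P_t=\eta\Big(2\sum_{s=1}^t\alpha_s^2\Big)^{1/2},\qquad Q_t=2L\sum_{s=1}^t\alpha_s\mathbf 1\{i_s=j\}.
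\]
We show by induction that $\delta_t\le P_t+Q_t$, which is clear for $t=0$. If $i_t=j$, then $\delta_t\le\delta_{t-1}+2\alpha_tL\le P_{t-1}+Q_t\le P_t+Q_t$. Otherwise $Q_t=Q_{t-1}$, and Eq.~\eqref{eq:sq} gives
\[
\delta_t^2\le(P_{t-1}+Q_t)^2+P_t^2-P_{t-1}^2\le(P_t+Q_t)^2 .
\]
Taking expectations at $t=T$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:excess}}

Expanding the square in Eq.~\eqref{eq:sgd} and using Eq.~\eqref{eq:subgrad},
\[
\|\theta^t-\theta^\circ\|^2\le\|\theta^{t-1}-\theta^\circ\|^2-2\alpha\big[h(\theta^{t-1},z_{i_t})-h(\theta^\circ,z_{i_t})\big]+L^2\alpha^2 .
\]
The index $i_t$ is uniform and independent of $S$, so $\E h(\theta^\circ,z_{i_t})=\E R_S(\theta^\circ)$. Summing over $t$ gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\E\big[h(\theta^{t-1},z_{i_t})-R_S(\theta^\circ)\big]\le\frac{D^2}{2T\alpha}+\frac{L^2\alpha}{2}.
\end{equation}
Let $N_t$ be the number of $s<t$ with $i_s=i_t$. Under sampling with replacement, $\E N_t=(t-1)/n$. Under a fixed permutation, $N_t=\lfloor(t-1)/n\rfloor$. Eq.~\eqref{eq:swap} holds for every fixed index sequence, so we may apply it at time $t-1$ with $j=i_t$ and then average over the indices:
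\begin{equation}\label{eq:next}
\E\big[\RD(\theta^{t-1})-h(\theta^{t-1},z_{i_t})\big]\le L\alpha\big(\eta(t-1)+2L\,\E N_t\big)\le L\Big(\eta+\frac{2L}{n}\Big)(t-1)\alpha .
\end{equation}
Average Eq.~\eqref{eq:next} over $t=1,\dots,T$, note that the mean of $t-1$ is less than $T/2$, and add Eq.~\eqref{eq:regret}. This shows that
\[
\frac1T\sum_{t=0}^{T-1}\E\big[\RD(\theta^t)-R_S(\theta^\circ)\big]
\]
is at most the right-hand side of Eq.~\eqref{eq:excess}. At least one term, say $t=k$, is no larger than this mean. By convexity of $\RD$, neither is the corresponding quantity for the averaged iterate. Eq.~\eqref{eq:decomp} now gives Eq.~\eqref{eq:excess} in both cases.\qed

\end{document}
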